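# Can Asset-Level Side Information Offset Transaction Costs in Cardinality Constrained Bandit Portfolio Selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor holds at most $k$ of $n$ assets, observes only the selected assets, and pays proportional transaction costs at rate $\gamma$. We ask how much it helps to receive $B$ bits per asset over $T$ periods, computed in any way from that asset's own past prices. Assume that $k\ge2$ is fixed, $n>k$, $B\le T$, the price relatives are bounded and chosen in advance, and $\gamma$ is small compared with their range. Without side information, the minimax regret in logarithmic net wealth against the best $k$-asset constant rebalanced portfolio is $\sqrt{n^kT}+(\gamma n^kT^2)^{1/3}$, up to logarithmic factors. With side information, for fixed $n$ and $\gamma>0$, it is $\min\{T^{2/3},T/\sqrt{1+B}\}$, again up to logarithmic factors. Thus no design of asset-level features improves on the rate given by random price snapshots, and $\sqrt T$ regret needs nearly $T$ bits. For $k=1$, in contrast, $\sqrt T$ bits per asset suffice.

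## 1 Introduction

Zhu et al. [2020] study online portfolio selection (OLPS) with a cardinality constraint and transaction costs. Their method treats asset combinations as bandit arms and resamples the combination only $\sqrt T$ times. It guides the choice with side information of a particular form: each asset has its own feature vector, made of averages of its own recent history.

On one hand, such features look like the right remedy for transaction costs. Bandit learning is expensive because the investor must trade in order to look elsewhere, and features allow looking without trading. On the other hand, the growth of a rebalanced combination depends on how its assets move together, which no single asset's history records. Reporting every price every day would reveal this, but would also remove the bandit restriction. We therefore ask:

*How much asset-level side information is needed for $\sqrt T$ regret, if the features and their timing can be designed freely?*

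Our contributions, under the assumptions of Theorem 1, are as follows. (1) For fixed $k\ge2$ and no side information, we determine the minimax regret in $n$, $\gamma$ and $T$ up to logarithmic factors, in the exact net wealth model. (2) For fixed $n$, we determine the trade-off between regret and side information up to logarithmic factors. When $n$ grows, our bounds on the side information term differ by a further factor $\sqrt n$. (3) We separate $k=1$ from $k\ge2$: for fixed $n$ and $\gamma>0$, about $\sqrt T$ bits give $\sqrt T$ regret in the first case, while nearly $T$ bits are necessary in the second.

The upper bounds combine known techniques. The main work is the lower bound.

## 2 Related Work

Work on constrained OLPS falls into three categories. The first treats transaction costs [Blum and Kalai, 1999] or side information [Cover and Ordentlich, 1996] under full feedback. The second treats cardinality without costs. Here Ito et al. [2018] obtain bandit regret of order $\sqrt{n^kT}$ for fixed $k$, up to logarithmic factors. We borrow their idea of hiding a good combination in a dependence that its proper subsets cannot see.

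The third category combines the constraints. Zhu et al. [2020] state a $\sqrt T$ bound for a surrogate regret, in which the benchmark is charged for its distance from the investor's holdings. Their experimental features include every asset's previous price relative. We measure net wealth and limit the features, so our theorem does not formally contradict theirs.

For ordinary bandits, switching costs lead to regret $\tilde\Theta(T^{2/3})$ [Arora et al., 2012; Dekel et al., 2014]. Recent work sharpens the logarithms [Gan, 2026] and treats feedback graphs [Cesa-Bianchi et al., 2026]. Closest to us, Cheng et al. [2023] show that $B$ extra *raw observations* give regret $\tilde\Theta(\min\{T^{2/3},T/\sqrt B\})$. That lower bound does not extend to *computed summaries* of each arm, as Proposition 1 shows. We prove that for portfolios with $k\ge2$ it holds against all summaries of each asset.

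These bandit lower bounds do not transfer directly to portfolios. The returns of $\binom nk$ combinations must come from only $n$ prices. Noise common to all assets cancels in the price ratios that the investor sees. The investor may also beat a rebalanced benchmark simply by trading less.

Our proof uses the multi-scale random walk of Dekel et al. [2014], shadow prices [Kallsen and Muhle-Karbe, 2010], and the integration by parts behind the van Trees inequality [Gill and Levit, 1995]. It is known that detecting a correlation $\epsilon$ between separately held sequences takes about $\epsilon^{-2}$ bits [Ahlswede and Csiszár, 1986; Hadar et al., 2019]. Lemma 2 is a one-way version in which the receiver may also inspect the sender's data adaptively.

## 3 Problem Settings

The price relatives $\mathbf r_1,\dots,\mathbf r_T\in[C_1,C_2]^n$ are fixed in advance, where $0<C_1<C_2$.

**Cardinality Constraint.** In period $t$ the investor selects $S_t\subseteq[n]$ with $|S_t|\le k$, and a probability vector $\mathbf w_t$ supported in $S_t$. The investor then observes $r_{t,i}$ for all $i\in S_t$, including selected assets of weight zero.

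**Transaction Costs.** We use the wealth model in Eqs. (1)–(2) of Zhu et al. [2020]. Let $\hat{\mathbf w}_t=\mathbf w_t\circ\mathbf r_t/(\mathbf w_t^\top\mathbf r_t)$. The cost factor $c_t$ and the net wealth $A_T$ are defined by

$$1=c_t+\gamma\|\hat{\mathbf w}_t-c_t\mathbf w_{t+1}\|_1,\qquad A_T(\mathbf w)=\prod_{t\le T}\mathbf w_t^\top\mathbf r_t\prod_{t<T}c_t.\tag{1}$$

The initial purchase costs all strategies the same and is omitted. With $\theta=\frac{1+\gamma}{1-\gamma}$, we have $1/\theta\le c_t\le1$.

**Asset-Level Side Information.** Each asset $i$ has a *source*. After period $t$, it may send the investor a bit string determined by $r_{1,i},\dots,r_{t,i}$ and a random seed shared by all sources and the investor. Each source sends at most $B$ bits in total, at times of its choice. For example, reading a few moving averages to $O(\log T)$ bits on $\sqrt T$ dates uses $B=O(\sqrt T\log T)$.

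**Definition of Regret.** A *method* specifies the investor and the sources. Its regret is

$$R_T=\max_{|\mathrm{supp}(\mathbf u)|\le k}\log A_T(\mathbf u)-\mathbb E\log A_T(\mathbf w),$$

where the benchmark rebalances to $\mathbf u$ in each period and pays its own costs. Let $R_T^*$ be the infimum over methods of the supremum over price sequences. Constant prices show that $R_T^*\ge0$.

Throughout, $\gamma\le\gamma_0<1$ and $L=\lfloor\log_2T\rfloor+1$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants depending only on $k,C_1,C_2,\gamma_0$.

## 4 Methodology

We first reduce wealth allocation to a finite set of experts. We then give the selection algorithms and analyze the regret.

### 4.1 Wealth Allocation

By Eq. (1), the net one-period return $\rho_t(\mathbf u)$ of a constant portfolio is the unique root $\rho$ of

$$\sum_i u_i\big(r_{t,i}-\rho-\gamma|r_{t,i}-\rho|\big)=0.\tag{2}$$

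The function $x-\gamma|x|$ has slopes in $[1-\gamma,1+\gamma]$. Hence $\rho_t(\mathbf u)$ lies in $[C_1,C_2]$ and is $O(1)$-Lipschitz in $\mathbf u$ (in $\ell_1$) and in $\mathbf r_t$ (in $\ell_\infty$). It depends only on the assets in $\mathrm{supp}(\mathbf u)$. Define the loss

$$\ell_t(\mathbf u)=\frac{\log(C_2/\rho_t(\mathbf u))}{\log(C_2/C_1)}\in[0,1].$$

Let $\mathcal U$ consist of the portfolios with at most $k$ assets whose weights are multiples of $1/T$, so that $\log|\mathcal U|\lesssim\log(nT)$. Rounding the benchmark to $\mathcal U$ costs $O(1)$ in total. Each change of portfolio costs at most $\log\theta\lesssim\gamma$. So for an investor who plays in $\mathcal U$, expected regret at most $Q\ge0$ for the losses $\ell_t$ implies

$$R_T\lesssim 1+Q+\gamma\,\mathbb E[\text{number of changes}].\tag{3}$$

### 4.2 Combination Selection

Assign to each $\mathbf u\in\mathcal U$ a $k$-set $S(\mathbf u)$ containing its support. Divide time into $J$ nonempty segments $\mathcal T_j$ of length at most $\kappa=\lceil T/J\rceil$, and put $\bar\ell_j=\kappa^{-1}\sum_{t\in\mathcal T_j}\ell_t$.

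**Algorithm 1 (lazy exponential weights).** In segment $j$, draw $\mathbf u_j$ from $P_j\propto\exp(-\eta\sum_{h<j}\hat\ell_h)$. Select $S(\mathbf u_j)$ and play $\mathbf u_j$ throughout the segment. There are two modes.

- *Bandit mode.* Use no side information. Set $\hat\ell_j(\mathbf u)=\bar\ell_j(\mathbf u)\mathbf 1\{S(\mathbf u)=S(\mathbf u_j)\}/P_j\{\mathbf v:S(\mathbf v)=S(\mathbf u)\}$.
- *Snapshot mode.* The seed picks a uniform date $t_j\in\mathcal T_j$, on which every source reports its price relative to $L$ bits. Set $\hat\ell_j=(|\mathcal T_j|/\kappa)\ell_{t_j}$, evaluated at the rounded prices. Couple consecutive draws maximally.

The first mode is batched Exp4 [Auer et al., 2002; Arora et al., 2012]. The second is label efficient prediction [Cesa-Bianchi et al., 2005] with lazy resampling [Geulen et al., 2010].

### 4.3 Single Asset Selection

When $k=1$, sources can do much better than snapshots. The reason is that the lazy leader algorithm of Kalai and Vempala [2005] decomposes over assets.

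**Proposition 1.** *If $k=1$ and $B\ge1$, then $R_T^*\lesssim T/B+\sqrt{nT}$.*

*Proof.* Let $h=\max\{T/B,\sqrt{nT}\}$. Each source rounds its asset's cumulative loss up to an independently and uniformly shifted grid of spacing $h$. It sends one bit whenever the rounded value increases, which happens at most $\lceil T/h\rceil\le B$ times. The investor holds the asset with the smallest rounded loss.

The expected number of changes is at most $nT/h$. At each time the rounding errors are independent and uniform on $[0,h)$. The be-the-leader inequality therefore gives $Q\le h+nT/h$, and Eq. (3) applies. ∎

### 4.4 Analysis of Regret

**Theorem 1.** *Fix $k\ge2$, $0<C_1<C_2$ and $\gamma_0\in(0,1)$ such that*

$$\Big(\frac{1+\gamma_0}{1-\gamma_0}\Big)^2<\frac{C_2}{C_1}.\tag{4}$$

*Let $n>k$, $T\ge2$, $0\le B\le T$ and $0\le\gamma\le\gamma_0$. Put $\Phi=\sqrt{n^kT}+(\gamma n^kT^2)^{1/3}$. Then*

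$$\frac1{L^{3/2}}\min\Big\{\Phi,\frac{T}{\sqrt{1+nB}}\Big\}\ \lesssim\ R_T^*+1\ \lesssim\ \log(nT)\min\Big\{\Phi,\frac T{\sqrt{1+B}}\Big\}.$$

For a cost rate of $0.005$, condition (4) holds once $C_2/C_1\ge1.021$.

*Proof of the upper bound.* For nonnegative losses, exponential weights satisfies

$$\sum_j\langle P_j,\hat\ell_j\rangle-\sum_j\hat\ell_j(\mathbf u)\le\frac{\log|\mathcal U|}\eta+\frac\eta2\sum_j\langle P_j,\hat\ell_j^2\rangle.$$

In bandit mode, $\hat\ell_j$ is unbiased for $\bar\ell_j$ and $\mathbb E\langle P_j,\hat\ell_j^2\rangle\le\binom nk$. Optimizing $\eta$ and using Eq. (3) gives

$$R_T\lesssim1+T\sqrt{n^k\log(nT)/J}+\gamma J.$$

The choice $J=\min\{T,\lceil(n^kT^2/\gamma^2)^{1/3}\rceil\}$, with $J=T$ if $\gamma=0$, gives the first term of the minimum.

In snapshot mode, take $J=\lfloor B/L\rfloor$ and $\eta=\sqrt{\log|\mathcal U|/J}$. If $J=0$, the trivial bound $O(T)$ suffices. The estimates lie in $[0,1]$, have bias $O(1/T)$, and do not depend on the investor's draws. Since $P_{j+1}\ge e^{-\eta}P_j$, the expected number of changes is at most $\eta J$. Thus $R_T\lesssim1+T\sqrt{\log(nT)/J}$, which gives the second term. ∎

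Table 1 compares three typical budgets. The lower bound is proved in Section 5.

| Bits per asset | Single asset ($k=1$) | Combination ($2\le k<n$) |
|---|---|---|
| $B=0$ | $\tilde O(T^{2/3})$ | $\tilde\Theta(T^{2/3})$ |
| $\sqrt T\le B\le T^{2/3}$ | $O(\sqrt T)$ | $\tilde\Theta(T^{2/3})$ |
| $T^{2/3}\le B\le T$ | $O(\sqrt T)$ | $\tilde\Theta(T/\sqrt B)$ |

Table 1: Minimax regret for fixed $n$ and $\gamma>0$, under condition (4).

## 5 Lower Bound

We construct a random market with one slightly better combination. We then show that an investor pays both for switching and for missing this combination, and that finding it takes many switches or many bits.

### 5.1 Market Settings

Partition the assets into $k$ *sectors* whose sizes differ by at most one, and let $g(i)$ be the sector of asset $i$. A *transversal* is a combination with one asset from each sector. There are $N\ge\max\{2,(n/2k)^k\}$ transversals. Fix one, $S^*=\{i_1,\dots,i_k\}$, with $i_g$ in sector $g$.

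**Signs.** The state $Z_g$ of sector $g$ consists of a mode $\omega_g\in\{\pm1\}$ and a sign $z_i\in\{\pm1\}$ for each of its assets. Under the base law $\mu$, sectors are independent and modes are uniform. If $\omega_g=1$, the assets of sector $g$ share one uniform sign. If $\omega_g=-1$, their signs are independent and uniform. Define

$$\phi_g=(1+\omega_g)z_{i_g},\qquad\psi_g=(1-\omega_g)z_{i_g},\qquad\phi=\prod_g\phi_g,\qquad\psi=\prod_g\psi_g.$$

All these functions have mean zero, and $\phi$ does not depend on $S^*$. For an asset $i$ in sector $g$,

$$\mathbb E_\mu[\phi_g\mid z_i]=z_i,\qquad\mathbb E_\mu[\psi_g\mid z_i]=z_i\mathbf 1\{i=i_g\}.\tag{5}$$

**Random Walk.** Let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. Set $W_0=0$ and $W_t=W_{\pi(t)}+\xi_t$. The $\xi_t$ are independent with density $f(x)=\frac{15}{16\sigma}(1-x^2/\sigma^2)^2$ on $[-\sigma,\sigma]$, where $\sigma=2^{-k-2}/L$.

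Each $W_t$ is a sum of at most $L$ increments, so $|W_t|\le2^{-k-2}$. Intervals $(\pi(t),t]$ of equal length are disjoint, so each period lies in at most $L$ of these intervals.

Let $|\epsilon|\le2^{-k-2}$. Given $W$, the states $Z_t=(Z_{t,g})_g$ are independent, with density

$$1+W_t\phi+\epsilon\psi\tag{6}$$

with respect to $\mu$. By Eq. (5), the signs on a transversal $S$ have density

$$1+\big(W_t+\epsilon\mathbf 1\{S=S^*\}\big)\prod_{i\in S}z_i\tag{7}$$

with respect to uniform signs.

**Prices.** Fix $a$ strictly between the two sides of (4), and a small constant $\delta>0$ chosen below. Independently of $(W,Z)$, generate sets of *winning sectors* $U_t\subset[k]$, starting from $U_0=\{1\}$. Put $r_0=C_1/(1-\delta)$. If $|U_{t-1}|=j$, then period $t$ has one of two types.

- With probability $p_j$ it is a *signal period*. Then $U_t$ is a uniform singleton and $r_{t,i}=r_0a^{\mathbf 1\{g(i)\in U_t\}}(1+\delta z_{t,i})$.
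- Otherwise it is a *reversal period*. Then $U_t=[k]\setminus U_{t-1}$ and $r_{t,i}=r_0a^{\mathbf 1\{g(i)\in U_t\}}$.

Here $p_j$ solves

$$\frac{p_j}k+\frac{1-p_j}{j+(k-j)a/\theta}=\frac1{j+(k-j)\theta}.\tag{8}$$

Since $0<j<k$ and $1\le\theta<a/\theta$, we have $p_j\in(0,1]$. By continuity in $\gamma\in[0,\gamma_0]$, also $p_j\gtrsim1$. For small $\delta$, all price relatives lie in $[C_1,C_2]$.

We write $\mathbb E_\epsilon$ for expectation in this market. The market with $\epsilon=0$ does not depend on $S^*$.

### 5.2 Evaluation of Net Wealth

Fix a method with worst-case regret $R\ge0$. Let $M=|\{t<T:S_{t+1}\ne S_t\}|$, $I_t=\mathbf 1\{S_t=S^*\}$ and $T^*=\sum_tI_t$.

**Lemma 1.** *If $\delta$ is a sufficiently small constant and $(-1)^{k-1}\epsilon\ge0$, then*

$$R+1\gtrsim\gamma\,\mathbb E_\epsilon M+|\epsilon|\,\mathbb E_\epsilon[T-T^*].$$

*Proof.* **Shadow prices.** Put $s_{t,i}=1-\gamma$ if $g(i)\in U_t$, and $s_{t,i}=1+\gamma$ otherwise. Let $\mathbf d_t=\hat{\mathbf w}_t-c_t\mathbf w_{t+1}$ be the vector of net sales. The volume of winners bought and losers sold is

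$$D_t=\sum_{g(i)\in U_t}\max\{-d_{t,i},0\}+\sum_{g(i)\notin U_t}\max\{d_{t,i},0\}.$$

Eq. (1) says that $\sum_id_{t,i}=\gamma\|\mathbf d_t\|_1$, so $\mathbf s_t^\top\mathbf d_t=2\gamma D_t$. Since $\mathbf s_t^\top\hat{\mathbf w}_t\le2$,

$$\log c_t\le\log\frac{\mathbf s_t^\top\hat{\mathbf w}_t}{\mathbf s_t^\top\mathbf w_{t+1}}-\gamma D_t,$$

with equality if $D_t=0$. Summing over $t$ gives

$$\log A_T(\mathbf w)\le\sum_{t\le T}\Gamma_t(\mathbf w_t)-\gamma\sum_{t<T}D_t+\log\theta,\qquad\Gamma_t(\mathbf w)=\log\frac{\sum_iw_ir_{t,i}s_{t,i}}{\sum_iw_is_{t-1,i}}.$$

Let $\mathbf u^S$ be the equally weighted portfolio on a transversal $S$. When $\delta=0$, the root of Eq. (2) for $\mathbf u^S$ lies strictly between $r_0$ and $ar_0$, uniformly in $\gamma\le\gamma_0$. So for small $\delta$ this portfolio always sells winners and buys losers. It has $D_t=0$, and hence $\log A_T(\mathbf u^S)\ge\sum_t\Gamma_t(\mathbf u^S)-\log\theta$. Therefore

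$$R+2\log\theta\ge\mathbb E_\epsilon\sum_t\big(\Gamma_t(\mathbf u^{S^*})-\Gamma_t(\mathbf w_t)\big)+\gamma\,\mathbb E_\epsilon\sum_tD_t.\tag{9}$$

**Equal weights are optimal on a transversal.** Let $\mathbb E^t$ condition on $W$, the seed and all periods before $t$. For a transversal $S$ and $i\in S$, we claim that

$$\mathbb E^t\frac{r_{t,i}s_{t,i}}{\sum_{l\in S}r_{t,l}s_{t,l}}=\frac{s_{t-1,i}}{\sum_{l\in S}s_{t-1,l}}.$$

In a signal period the fraction on the left has mean $1/k$, because Eq. (7) is symmetric in the sectors. In a reversal period it equals $1/(j+(k-j)a/\theta)$ for a previous winner. So Eq. (8) proves the claim for previous winners. It follows for previous losers by symmetry, since both sides sum to one over $S$.

The claim gives $\mathbb E^t\exp(\Gamma_t(\mathbf w)-\Gamma_t(\mathbf u^S))=1$ for every $\mathbf w$ supported in $S$. By Jensen's inequality,

$$\mathbb E^t\Gamma_t(\mathbf w)\le\mathbb E^t\Gamma_t(\mathbf u^S).\tag{10}$$

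**The best transversal is $S^*$.** Let $\mathbf b=(a(1-\gamma),1+\gamma,\dots,1+\gamma)\in\mathbb R^k$ and $V(z)=\log\sum_gb_g(1+\delta z_g)$. By Eq. (7), every transversal $S\ne S^*$ satisfies $\mathbb E^t[\Gamma_t(\mathbf u^{S^*})-\Gamma_t(\mathbf u^S)]=p_j\nu\epsilon$, where

$$\nu=2^{-k}\sum_{z\in\{\pm1\}^k}V(z)\prod_gz_g=2^{-k}\int_{[-1,1]^k}\frac{(-1)^{k-1}(k-1)!\prod_g(\delta b_g)}{\big(\sum_gb_g(1+\delta z_g)\big)^k}\,dz.$$

The integrand is $\partial_1\cdots\partial_kV$. Thus $p_j\nu\epsilon\gtrsim|\epsilon|$.

**Unbalanced portfolios lose a constant.** Call $\mathbf w$ *balanced* if every sector has weight above $1/(2k)$. When $\delta=0$, $\Gamma_t$ depends only on the sector weights. Equality in Eq. (10) then forces $\sum_iw_ir_{t,i}s_{t,i}$ to be the same for all $k$ singleton winners. As $a\ne\theta$, the sector weights must be equal.

By compactness, when $\delta=0$ every unbalanced $\mathbf w$ has $\mathbb E^t[\Gamma_t(\mathbf u^{S^*})-\Gamma_t(\mathbf w)]\ge\Delta$, for some $\Delta>0$ depending only on $k,a,\gamma_0$. A positive $\delta$ changes this difference by at most $2|\log(1-\delta)|$. We choose $\delta$ so that a gap of $\Delta/2$ remains.

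**Switches are costly.** If $\mathbf w_t$ is balanced, then $S_t$ is a transversal. Suppose that $\mathbf w_t$ and $\mathbf w_{t+1}$ are balanced and $S_t\ne S_{t+1}$. Then within some sector one asset is sold and another is bought, each in volume at least $C_1/(2kC_2)$. One of these two trades counts toward $D_t$. Hence

$$M\lesssim|\{t:\mathbf w_t\text{ unbalanced}\}|+\sum_tD_t.$$

Every summand of the first sum in Eq. (9) has nonnegative conditional mean. This mean is $\gtrsim1$ in unbalanced periods, and $\gtrsim|\epsilon|$ in balanced periods with $S_t\ne S^*$. The lemma follows. ∎

### 5.3 Evaluation of Side Information

In the next lemma, $X$ stands for one sector, $m$ for everything its sources send, and $Y$ for the other sectors.

**Lemma 2.** *Let $X_1,Y_1,\dots,X_T,Y_T$ be independent and finitely valued, and let $m=m(X)$ take at most $e^b$ values. An observer chooses $S_t$ as a function of $(m,Y_{<t},O_{<t})$ and receives $O_t=o_{t,S_t}(X_t)$. Suppose that, for each fixed $t$ and $S$, the functions $\alpha_{t,S}$ and $\beta_{t,S}$ take values in $[-1,1]$ and satisfy*

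$$\mathbb E[\alpha_{t,S}(X_t)\mid o_{t,S}(X_t)]=0,\qquad\mathbb E\beta_{t,S}(Y_t)=0.$$

*Then every function $H$ of $(m,Y,O)$ with $|H|\le1$ satisfies*

$$\Big|\mathbb E\Big[H\sum_t\alpha_{t,S_t}(X_t)\beta_{t,S_t}(Y_t)\Big]\Big|\le\sqrt{2b}.$$

*Proof.* Let $P$ be the law of $(X,Y)$. Fix a value $m_0$ of positive probability, and let $P'=P(\cdot\mid m=m_0)$. Run the observer with $m_0$ in place of $m$, extending its rule arbitrarily where needed. This changes nothing under $P'$. Write $\alpha_t=\alpha_{t,S_t}(X_t)$ and $\beta_t=\beta_{t,S_t}(Y_t)$, and set

$$\mathcal F_t=\sigma(Y,O_{\le t},X_{>t}),\qquad v_t=\mathbb E_{P'}[\alpha_t\mid\mathcal F_t].$$

These $\sigma$-fields decrease, because $\mathcal F_{t-1}$ is generated by $\mathcal F_t$ and $X_t$.

Under $P$, the variable $X_t$ is independent of $(Y,O_{<t},X_{>t})$, which determines $S_t$. So $\mathbb E_P[\alpha_t\mid\mathcal F_t]=0$. Let $K_t$ be the Kullback–Leibler divergence of $P'$ from $P$ on $\mathcal F_t$. Pinsker's inequality and the chain rule give $\mathbb E_{P'}v_t^2\le2(K_{t-1}-K_t)$. Therefore

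$$\sum_t\mathbb E_{P'}v_t^2\le2K_0=2\log\frac1{P(m=m_0)}.$$

The product $H\beta_t$ is measurable for $\mathcal F_T\subseteq\mathcal F_t$, so $\mathbb E_{P'}[H\alpha_t\beta_t]=\mathbb E_{P'}[Hv_t\beta_t]$.

Under $P'$, the sequence $Y$ keeps its law and remains independent of $X$. The variables $\alpha_t$ and $O_{\le t}$ are functions of $(X,Y_{<t})$. Hence $Y_{\ge t}$ can be dropped from the conditioning in $v_t$, and $v_t$ is a function of $(X,Y_{<t})$.

It follows that the $v_t\beta_t$ are martingale differences for the increasing filtration $\sigma(X,Y_{\le t})$. By Cauchy–Schwarz,

$$\Big|\mathbb E_{P'}\Big[H\sum_t\alpha_t\beta_t\Big]\Big|\le\Big(\sum_t\mathbb E_{P'}v_t^2\Big)^{1/2}\le\sqrt{2\log\frac1{P(m=m_0)}}.$$

Average over $m_0$, using Jensen's inequality and the fact that $m$ has entropy at most $b$. ∎

### 5.4 Hiding the Best Combination

Let $M^*$ be the number of maximal runs of periods with $S_t=S^*$. For $q,\tau>0$, define

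$$H=(1-T^*/T)\,\mathbf 1\{M^*\le q,\ T^*\le\tau\}.$$

**Lemma 3.** *For all $|\epsilon|\le2^{-k-2}$,*

$$\Big|\frac d{d\epsilon}\mathbb E_\epsilon H\Big|\lesssim\sqrt{nBL}+\min\{\sqrt\tau,\ L^{3/2}\sqrt q\}.$$

*Proof.* Modify the investor so that, when it is first about to exceed either limit, it moves permanently to a fixed other transversal. The value of $H$ is determined by the modified investor's information. In this proof, $S_t$ and $I_t$ refer to the modified investor, and $I_0=0$. Thus $\sum_tI_t\le\tau$, and $I_t$ changes at most $2q$ times.

Generate the law (6) using independent fair flags $F_t\in\{0,1\}$. If $F_t=1$, draw $Z_t$ from $\mu$. Otherwise draw it from the density $1+2W_t\phi+2\epsilon\psi$, which is nonnegative.

Let $G$ be any bounded function of the states $Z$, the seed, the period types and the winning sectors. Differentiating the product of the densities (6) gives

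$$\partial_\epsilon\mathbb E_\epsilon[G\mid W]=\mathbb E_\epsilon\Big[G\sum_t2F_t\psi(Z_t)\Bigm|W\Big],\qquad\partial_{W_t}\mathbb E_\epsilon[G\mid W]=\mathbb E_\epsilon[2GF_t\phi(Z_t)\mid W].\tag{11}$$

So the derivative in the lemma equals $E_1+E_2$, where

$$E_1=\mathbb E_\epsilon\Big[H\sum_t2F_t\big(\psi(Z_t)-I_t\phi(Z_t)\big)\Big],\qquad E_2=\mathbb E_\epsilon\Big[H\sum_t2F_tI_t\phi(Z_t)\Big].$$

**Bounding $E_1$.** Condition on the seed, all period types and winning sectors, $W$, the flags, and the states with $F_t=0$. The remaining variables $Z_{t,g}$ are independent over both $t$ and $g$. We split $\psi-I_t\phi$ into products $\alpha\beta$, where $\alpha$ depends on one sector $g$ and $\beta$ on the others.

- If $S_t\ne S^*$, then $|S_t|\le k$ implies that some $i_g$ is not selected. Take the first such $g$, and put $\alpha=\psi_g$ and $\beta=\prod_{h\ne g}\psi_h$. The function $\psi_g$ vanishes unless the signs of sector $g$ are independent. So it has mean zero given the observed signs of that sector.
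- If $S_t=S^*$, use the identity
$$\psi-\phi=\sum_g(\psi_g-\phi_g)\prod_{h<g}\phi_h\prod_{h>g}\psi_h.$$
In the $g$th term, $\alpha=\psi_g-\phi_g$ has mean zero given the observed sign $z_{i_g}$, by Eq. (5).

In both cases $|\alpha|\le2$ and $|\beta|\le2^{k-1}$. Moreover, $\beta$ has mean zero because it is a *nonempty* product of independent centered factors. This is where the information bound needs $k\ge2$.

For each $g$, apply Lemma 2 to the terms assigned to $g$, after rescaling. Take $X_t=Z_{t,g}$, let $Y_t$ be the states of the other sectors, and let $O_t$ be the selected signs in sector $g$. Set $\alpha=\beta=0$ when $F_t=0$ or no term is assigned to $g$.

Let $m$ be the time-stamped record of all bits sent from sector $g$. It is a function of $X$ with at most $(2T+1)^{nB}$ values. Messages received from other sectors before period $t$ are functions of $Y_{<t}$. So the hypotheses of Lemma 2 hold, and summing over $g$ gives $|E_1|\lesssim\sqrt{nBL}$.

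**Bounding $E_2$.** The terms $2F_tI_t\phi(Z_t)$ are martingale differences bounded by $2^{k+1}I_t$. Hence $|E_2|\lesssim\sqrt\tau$.

For the other bound, Eq. (11) gives

$$E_2=\sum_t\mathbb E\big[\partial_{W_t}\mathbb E_\epsilon[HI_t\mid W]\big].$$

The inner expectations are polynomials in $W$. The density $\prod_tf(W_t-W_{\pi(t)})$ is continuously differentiable and compactly supported. Put $\zeta_t=-f'(\xi_t)/f(\xi_t)$ and integrate by parts:

$$E_2=\mathbb E_\epsilon\Big[H\sum_tI_t\Big(\zeta_t-\sum_{s:\pi(s)=t}\zeta_s\Big)\Big]=\mathbb E_\epsilon\Big[H\sum_t(I_t-I_{\pi(t)})\zeta_t\Big].$$

The variable $\zeta_t$ has mean zero and variance $10/\sigma^2\lesssim L^2$. It is independent of $(\xi_{<t},I_{\le t})$, because sources use only past prices. So the last sum is a martingale.

If $I_t\ne I_{\pi(t)}$, then $I$ changes somewhere in $(\pi(t),t]$. Each change lies in at most $L$ such intervals, so at most $2qL$ terms are nonzero. Cauchy–Schwarz gives $|E_2|\lesssim L^{3/2}\sqrt q$. ∎

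### 5.5 Proof of the Lower Bound in Theorem 1

Take $q=16(\mathbb E_0M+1)/N$ and $\tau=16T/N$. Summed over all transversals $S^*$, the counts $M^*$ total at most $M+1$, and the counts $T^*$ total at most $T$. By Markov's inequality, the average of $\mathbb E_0H$ over $S^*$ is at least

$$1-\frac1N-\frac1{16}-\frac1{16}\ge\frac38.$$

Fix $S^*$ with $\mathbb E_0H\ge3/8$, and put

$$\Lambda=1+\sqrt{nBL}+\min\{\sqrt\tau,L^{3/2}\sqrt q\}.$$

Choose $\epsilon=(-1)^{k-1}\epsilon_0/\Lambda$ for a small constant $\epsilon_0>0$. Lemma 3 gives $\mathbb E_\epsilon H\ge1/4$, so $\mathbb E_\epsilon[T-T^*]\ge T/4$. Lemma 1 then gives $R+1\gtrsim T/\Lambda$.

Lemma 1 at $\epsilon=0$ also gives $\gamma\,\mathbb E_0M\lesssim R+1$. Therefore

$$\frac T{R+1}\lesssim L^{3/2}\left(\sqrt{1+nB}+\min\left\{\sqrt{\frac TN},\sqrt{\frac{R+1}{\gamma N}}\right\}\right),$$

where the last entry is infinite if $\gamma=0$.

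If the first summand is the larger, then $R+1\gtrsim L^{-3/2}T/\sqrt{1+nB}$. Otherwise, both $R+1\gtrsim L^{-3/2}\sqrt{NT}$ and $R+1\gtrsim L^{-1}(\gamma NT^2)^{1/3}$ hold. Since $N\gtrsim n^k$, the theorem follows. ∎

The proof uses only that messages from a sector depend on that sector's past prices. So the lower bound still holds if every source reads its entire sector, for any fixed partition into $k$ sectors of nearly equal size.

## 6 Conclusions

For fixed $2\le k<n$ and a fixed positive cost rate satisfying (4), asset-level side information does not improve the exponent $2/3$ until about $T^{2/3}$ bits are sent. Beyond that point, random snapshots are optimal up to logarithmic factors. The obstacle is that the assets are summarized separately. A single source seeing all prices could run snapshot mode daily and announce only the portfolio changes, obtaining $\tilde O(\sqrt T)$ regret with $\tilde O(\sqrt T)$ bits in expectation.

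Three directions remain open. The first is to close the factor $\sqrt n$ in the side information term. The second is to let the investor send questions to the sources. The third is to treat features of arbitrary pairs of assets, such as covariances, when $k\ge3$.

## References

[Ahlswede and Csiszár, 1986] R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 1986.

[Arora et al., 2012] R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.

[Auer et al., 2002] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[Blum and Kalai, 1999] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

[Cesa-Bianchi et al., 2005] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

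[Cesa-Bianchi et al., 2026] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.

[Cheng et al., 2023] D. Cheng, X. Zhou, and B. Ji. Understanding the role of feedback in online learning with switching costs. In *ICML*, 2023.

[Cover and Ordentlich, 1996] T. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 1996.

[Dekel et al., 2014] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

[Gan, 2026] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

[Geulen et al., 2010] S. Geulen, B. Vöcking, and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *COLT*, 2010.

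[Gill and Levit, 1995] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[Hadar et al., 2019] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[Ito et al., 2018] S. Ito, D. Hatano, H. Sumita, A. Yabe, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Regret bounds for online portfolio selection with a cardinality constraint. In *NeurIPS*, 2018.

[Kalai and Vempala, 2005] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[Kallsen and Muhle-Karbe, 2010] J. Kallsen and J. Muhle-Karbe. On using shadow prices in portfolio optimization with transaction costs. *Annals of Applied Probability*, 2010.

[Zhu et al., 2020] M. Zhu, X. Zheng, Y. Wang, Q. Liang, and W. Zhang. Online portfolio selection with cardinality constraint and transaction costs based on contextual bandit. In *IJCAI*, 2020.
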